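# Theory-Laden Evidence and the Persistence of Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model-switching framework of Ba (2022), a misspecified model withstands a correct competitor only in a self-confirming equilibrium. This paper asks what survives when competitors must be judged on a summary of the past, such as the agent's posterior and action counts. Actions and outcomes are finite, her model is smooth, and the truth is drawn from a distribution with a density. A competitor is any prior over truths that does not depend on the draw. For generic payoffs and in the limit of high switching thresholds, I compute the worst-case probability that she never switches. It is the probability that play settles on an action at which her model can match the recorded averages, however badly it fits otherwise. If she keeps only her posterior and action counts, the model is robust in a non-null set of environments exactly when it is log-linear at some action. If choice is myopic and noisy and a competitor is heard at one prespecified date, a log-linear model survives exactly when beliefs converge to an interior Berk-Nash equilibrium whose feedback eigenvalues all have real part below 1/2.

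**Keywords:** misspecified learning, model switching, Berk-Nash equilibrium, sufficient statistics, causal misperceptions

# 1 Introduction

Much of what economists know about misspecified learning is expressed through Berk-Nash equilibrium (Esponda and Pouzo, 2016). In such an equilibrium the agent believes the best-fitting version of a wrong model. The best fit can be very poor, so one must ask why she keeps the model.

Ba (2022, 2026) makes the question precise by letting the agent switch whenever a competitor's Bayes factor exceeds a threshold. She shows that a model with finitely many parameters can persist against every competitor if and only if it admits a suitably stable self-confirming equilibrium. A robust model must therefore be exactly right about what the agent eventually sees. This removes the equilibria with imperfect fit, which are the ones that distinguish the Berk-Nash concept.

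That conclusion requires an archive. The competitor is scored on the whole history, including features that the current model declares to be noise. An investor who is sure that defaults are independent needs default rates, but has no reason to tabulate joint defaults. When someone later proposes that defaults are correlated, the decisive evidence is gone. She can still be caught out, because the numbers she does keep may form a pattern that her model cannot explain. Which misspecifications pass the test of their own records?

I study an agent with finitely many actions and outcomes, a smooth parametric model, and a *record* consisting of running totals. The record must determine her posterior and her action counts. The *minimal* record contains nothing else, while the *complete* record reproduces Ba's Bayes factor. Nature draws the truth from a distribution with a density. A competitor may know this distribution but not the draw. I measure persistence by the probability of not switching against the worst competitor, as the threshold becomes large.

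Theorem 1 computes this probability for an optimizing agent with generic payoffs. It equals the probability that she settles on one action at which her model can reproduce the recorded averages. The formula holds for every continuous positive prior and every discount factor, even if the competitor is heard at all dates. The size of the remaining misfit plays no role.

Theorem 2 identifies the forms of misspecification that meet this condition. With the minimal record, a model is robust in a non-null set of environments if and only if it is log-linear at some action. Such models sustain Berk-Nash equilibria that the full history would reject at an exponential rate. For all other models, the agent's own record almost always contains an anomaly.

Theorem 3 considers a myopic agent with payoff shocks, who keeps trying every action, and a competitor who is heard at one date fixed in advance. Log-linear models can still survive, but matching the recorded averages is no longer enough. Beliefs affect behavior, which affects the best-fitting belief. With the minimal record, the model survives precisely when beliefs converge to an interior equilibrium at which every eigenvalue of this feedback has real part below 1/2. Local stability of learning requires only real parts below 1. Between the two thresholds the agent can converge, but so slowly that her record exposes her model.

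Two applications follow. For an optimizing agent with the minimal record, a causal model is robust in a non-null set of environments if and only if its graph is perfect. In a model of effort, exact optimization preserves a self-reinforcing error and exposes a self-correcting one, as in Ba's comparison of overconfidence and underconfidence. Logit choice reverses this ranking.

Section 2 sets out the framework and Section 3 defines the equilibrium concept. Sections 4 and 5 contain the main results. Section 6 gives the applications and Section 7 concludes. The appendices contain the proofs.

## Related Literature

The switching rule and the question of robustness come from Ba (2022, 2026). Cho and Kasa (2015) study specification tests, and Fudenberg and Lanzani (2023) study selection by payoffs. Jin (2026) compares smooth models by their learning coefficients using the full history. Esponda, Pouzo, and Yamamoto (2021) and Fudenberg, Lanzani, and Strack (2021) analyze the long-run behavior of a dogmatic agent, which is an input to my formulas.

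The premise that a theory governs which evidence is retained, and the use of sufficient statistics to express it, are due to Gagnon-Bartsch, Rabin, and Schwartzstein (2018). They show that this can stabilize errors, coarse models in particular. I add exact survival probabilities under endogenous data, uniform over competitors, together with the log-linear characterization and the feedback threshold.

Robert et al. (2011) observe that Bayes factors based on summaries can be inconsistent. Marin et al. (2014) show, for a fixed pair of models and under high-level conditions, that their behavior depends on asymptotic means and effective dimensions. Mean matching in Theorem 1 is the counterpart of their criterion. The bound here holds at all dates simultaneously and for all competitors. Theorem 3 goes beyond their criterion, since means match on both sides of the threshold.

The number 1/2 is known to separate rates of convergence in adaptive learning and urn processes (Marcet and Sargent, 1995; Janson, 2004). Here it decides whether a model is abandoned. The special role of perfect graphs is also known in statistics (Geiger et al., 2001) and in the theory of causal misperceptions (Spiegler, 2016, 2017).

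# 2 Framework

## 2.1 Objective Environment

At each date $t=0,1,\dots$ the agent chooses $a_t$ from a finite set $\mathcal A$ and observes $y_t$ in a finite set $\mathcal Y$. The outcome has law $Q_{a_t}$, where $Q\in\mathcal Q:=(\Delta\mathcal Y)^{\mathcal A}$ is the truth. Her payoff is $u(a_t,y_t)+v(a_t)$ and her discount factor is $\delta\in[0,1)$. The vector $v\in\mathbb R^{\mathcal A}$ is used to express genericity. "Almost every" refers to Lebesgue measure.

**Assumption 1.** *The truth is drawn once from a distribution $\rho$ that has a density on $\mathcal Q$.*

## 2.2 Subjective Models

The agent's model $\theta$ specifies distributions $q(\cdot|a,\omega)$ for $\omega\in\Omega$. Her prior is $\pi_0$ and her posterior is $\pi_t$. Write $U(a,\omega)$ for the expected flow payoff.

**Assumption 2.** *(i) $\Omega\subset\mathbb R^d$ is a compact convex polytope with nonempty interior. (ii) $q$ is positive and $C^\infty$ on a neighborhood of $\Omega$. (iii) $\pi_0$ has a continuous positive density on $\Omega$.*

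A *competitor* is any probability measure $\mu$ on $\mathcal Q$. This includes all finite models and $\rho$ itself.

## 2.3 The Switcher's Problem

**Records.** The agent stores
$$R_t=\sum_{\tau<t}T(a_\tau,y_\tau),$$
where $T(a,y)$ is an integer vector.

**Assumption 3.** *The first $|\mathcal A|$ coordinates of $T(a,y)$ form the indicator vector $e_a$. There are functions $\eta$ and $\beta$ such that $\ln q(y|a,\omega)=\eta(\omega)\cdot T(a,y)+\beta(a,y)$ on $\Omega$.*

The record thus determines the action counts and the posterior. The *complete record* counts every pair $(a,y)$. To construct the *minimal record*, let
$$\mathcal L=\Big\{z\in\mathbb Z^{\mathcal A\times\mathcal Y}:\ \sum_y z(a,y)=0\ \ \forall a,\quad \sum_{a,y}z(a,y)\ln q(y|a,\omega)\text{ is constant on }\Omega\Big\}.$$
Take as coordinates of $T$ integer vectors that span $\mathcal L^\perp$, beginning with the action indicators. Log-likelihood ratios lie in $\mathcal L^\perp$, so Assumption 3 holds. The group $\mathcal L$ contains every integer point of its span. Hence two histories have the same minimal record exactly when they have the same action counts and posterior.

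**Actions.** Except under the random choice of Section 5, she follows a pure, belief-based policy that is optimal in the discounted problem under $\theta$. Let $\mathbb P_Q$ be the law of the history when the truth is $Q$, and let $\mathbb P_\omega$ be the case $Q=q(\cdot|\cdot,\omega)$. Let $\mathbb P_\mu$ and $\mathbb P_\theta$ be the mixtures under $\mu$ and $\pi_0$. The objective law of $Q$ and the history is $\mathbb P:=\mathbb P_\rho$.

**Model switching.** If competitor $\mu$ is heard at date $t$, she computes
$$\lambda_t^\mu=\frac{\mathbb P_\mu(R_t=r)}{\mathbb P_\theta(R_t=r)}\quad\text{at the realized record }r. \tag{1}$$
She abandons $\theta$ if $\lambda_t^\mu>\alpha$. Otherwise she dismisses the competitor and carries on as before. With the complete record the policy cancels from (1), leaving the usual Bayes factor.

## 2.4 Persistence of Models

**Definition 1.** The *survival probabilities* under one hearing and under continual hearings are
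$$\gamma_1=\lim_{\alpha\to\infty}\inf_{\mu,t}\mathbb P(\lambda_t^\mu\le\alpha),\qquad \gamma_\infty=\lim_{\alpha\to\infty}\inf_\mu\mathbb P\Big(\sup_t\lambda_t^\mu\le\alpha\Big).$$

Clearly $\gamma_\infty\le\gamma_1$. The competitor is chosen after the threshold, so a single threshold must work against all competitors.

## 2.5 Discussion of Modeling Choices

**Random truth.** Ba allows a competitor to name the exact truth. With a continuum of parameters, such a competitor typically defeats even a correctly specified model, because it has nothing to estimate. Assumption 1 removes this advantage and leaves competitors otherwise unrestricted.

**Dismissed competitors.** A competitor that loses does not change what the agent records. If she also tracks some fixed additional counts, they can be included in $T$, and Theorem 1 still applies.

**Sticky switching.** The results concern high thresholds and the first switch. They require no assumption about behavior after a switch.

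# 3 Record-Confirming Equilibria

Let $m_a(Q)=\sum_yQ_a(y)T(a,y)$ be the long-run average record under action $a$, and define $m_a(\omega)$ likewise. These points lie in the affine hull $M_a$ of $T(a,\mathcal Y)$. Let $k_a=\dim M_a$ and $\Omega_a(m)=\{\omega\in\Omega:m_a(\omega)=m\}$.

**Definition 2.** Action $a$ is a *record-confirming equilibrium* (RCE) at $(Q,v)$ if it is optimal in the discounted problem at some belief supported on $\Omega_a(m_a(Q))$. It is *strict* if it is uniquely optimal at some such belief.

By Assumption 3, the predictions at $a$ belong to the exponential family
$$E_a=\{p\in\Delta\mathcal Y:\ p\propto e^{\eta\cdot T(a,\cdot)+\beta(a,\cdot)}\text{ for some }\eta\}.$$
I use two standard facts. The mean of $T(a,\cdot)$ is a smooth coordinate system on $E_a$. And the member with mean $m$ uniquely maximizes expected log-likelihood over $E_a$ under any distribution with mean $m$.

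All parameters in $\Omega_a(m_a(Q))$ therefore agree about $a$ and minimize Kullback-Leibler divergence. Since $a$ is uninformative at a belief on this set, it is also myopically optimal there. So every RCE is a pure Berk-Nash equilibrium. With the complete record it is self-confirming. If $k_a<|\mathcal Y|-1$, it fails to be self-confirming for almost every $Q$.

**Definition 3.** Model $\theta$ is *log-linear at $a$* if $\{q(\cdot|a,\omega):\omega\in\Omega\}$ is a subset with nonempty relative interior of a family $\{p\propto p_0e^{\eta\cdot f}\}_\eta$, where $p_0$ is positive and $f$ is an integer vector function on $\mathcal Y$.

Examples include independence across variables, equality of probabilities within categories, and a dogmatic prediction ($f=0$).

# 4 Robustness

## 4.1 The Probability of Survival

Let $\mathcal E$ be the event that the agent eventually plays a single action $a$ and $m_a(Q)\in m_a(\Omega)$.

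**Theorem 1.** *Fix a model, prior and record satisfying Assumptions 2 and 3, and fix $u$ and $\delta$. For almost every $v$, every optimal policy and every $\rho$ satisfying Assumption 1,*
$$\gamma_\infty=\gamma_1=\mathbb P(\mathcal E).$$
*On $\mathcal E$, the limit action is almost surely a strict RCE.*

An agent who trusts her model expects to settle down and to see averages that the model allows. If either expectation fails, her record is surprising. In particular, perpetual mixing and cycling are exposed by the action counts.

The converse is harder. Ba controls the Bayes factor with the maximal inequality of Ville (1939). That argument is unavailable here, because today's record does not determine yesterday's and (1) need not be a martingale. The proof instead shows that on $\mathcal E$ the model gives the realized record probability at least of order $t^{-k_a}$. A covering argument then shows that any competitor is unlikely ever to exceed this order by a large factor (Lemma 4).

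## 4.2 Global Robustness

Following Ba, I now allow the prior to favor persistence.

**Definition 4.** Model $\theta$ is *globally robust* at $(Q,v)$ if, for every $\rho$ satisfying Assumption 1 whose support contains $Q$, some prior satisfying Assumption 2 and some optimal policy give $\gamma_\infty>0$.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold.*

1. *For almost every $(Q,v)$, $\theta$ is globally robust if and only if it admits an RCE. When it does, for each $\epsilon>0$ there are a prior and a neighborhood of $Q$ such that $\gamma_\infty\ge1-\epsilon$ for every $\rho$ with a density supported in that neighborhood.*
2. *With the minimal record, $\theta$ is globally robust on a set of $(Q,v)$ of positive measure if and only if it is log-linear at some action.*
3. *With the complete record, $\theta$ is globally robust on a set of positive measure if and only if its predictions at some action have nonempty interior in $\Delta\mathcal Y$.*

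With complete memory, a generically robust model cannot impose any equality restriction on the outcomes of the action it sustains. With minimal memory it can impose many false ones, provided they are log-linear. A log-linear model asks the agent to record exactly as many averages as it can fit. Any other model asks for more, and the surplus almost always contradicts it.

# 5 Random Choice

Theorem 1 might suggest that survival requires the agent to stop experimenting. Suppose instead that she is myopic and has unrecorded payoff shocks. At posterior $\pi$ she draws her action from $\chi\big(\int U(\cdot,\omega)\,\pi(d\omega)\big)$, where $\chi$ is a $C^\infty$ map from $\mathbb R^{\mathcal A}$ to the interior of $\Delta\mathcal A$. Logit choice is an example. Put $\sigma(\omega)=\chi(U(\cdot,\omega))$.

Consider the log-linear model
$$q(y|a,\omega)=q_0(y|a)\exp\{\omega\cdot f(a,y)-\psi_a(\omega)\}, \tag{2}$$
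where $f$ takes values in $\mathbb Z^d$ and the differences $f(a,y)-f(a,y')$, over all $a,y,y'$, span $\mathbb R^d$. Its minimal record is given by $T=(e_a,f)$. Write $f_a(Q)$ for the true mean of $f(a,\cdot)$.

An *interior Berk-Nash equilibrium* is a point $\omega^*\in\operatorname{int}\Omega$ that best fits the data generated by $\sigma(\omega^*)$:
$$\sum_a\sigma_a(\omega^*)\,[f_a(Q)-\nabla\psi_a(\omega^*)]=0. \tag{3}$$
Its *feedback matrix* is the derivative of the map from a belief to the best fit under the behavior that belief induces:
$$\Phi=\Big[\sum_a\sigma_a\nabla^2\psi_a\Big]^{-1}\sum_a[f_a(Q)-\nabla\psi_a]\,(\nabla\sigma_a)^{\top}\quad\text{at }\omega^*. \tag{4}$$
Let $\kappa$ be the largest real part of its eigenvalues. Let $\mathcal S$ be the event that the posterior converges to a point mass at an interior Berk-Nash equilibrium with $\kappa<1/2$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and choice is random as above.*

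1. *For model (2) with the minimal record, $\gamma_1=\mathbb P(\mathcal S)$.*
2. *For any model and record such that the differences $T(a,y)-T(a,y')$ span a space of dimension greater than $d$, $\gamma_1=0$.*

The record lets the agent compare what she has done on average with what her present belief would have her do. If her model is right, the gap is of order $t^{-1/2}$. Under misspecification, an early accident changes her behavior, which biases later data, and its effect decays roughly like $t^{\kappa-1}$. When $\kappa<1/2$ this is lost in sampling error. The proof shows that no other feature of the record reveals the error either. When $\kappa\ge1/2$, the gap eventually becomes too large for her model to explain.

# 6 Applications

## 6.1 Causal Misperceptions

Let $y=(y^1,\dots,y^n)$, where $y^i$ takes values in a set $\mathcal Y_i$ with at least two elements. As in Spiegler (2016), the agent believes that outcomes factorize according to a directed acyclic graph $G$ on $\{1,\dots,n\}$. Some specified nodes may also depend on her action. Her parameters are all conditional probability tables with entries at least $\epsilon_0$, where $0<\epsilon_0<1/\max_i|\mathcal Y_i|$. The graph is *perfect* if any two parents of a node are adjacent.

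**Proposition 1.** *Suppose the agent optimizes. With the minimal record, her model is globally robust on a set of positive measure if and only if $G$ is perfect. With the complete record, this holds if and only if $G$ is complete.*

A believer in the chain $1\to2\to3$ records two pairwise tables and can fit both. A believer in $1\to3\leftarrow2$ must record the joint frequencies of the two causes, which show that they are dependent. The empty graph is robust, although it makes every error that this second graph makes. Correcting part of a model can thus be what exposes the rest.

## 6.2 Self-Reinforcing and Self-Correcting Errors

A worker chooses effort $a\in\{0,1\}$ and sees whether each of two team projects succeeds. Her payoff is $a(\bar y-c)$, where $\bar y$ is the fraction that succeed and $|c-1/2|\le.01$. She believes that successes are independent, with a probability $p$ that does not depend on her effort. Her prior is uniform on $[.1,.9]$.

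In truth, successes may be correlated and their average rate is $p_a$. Her error is *self-reinforcing* if $\rho$-almost surely $(p_0,p_1)$ is within $.01$ of $(1/4,3/4)$ in each coordinate. It is *self-correcting* if the same holds for $(3/4,1/4)$. Under logit choice, let $\sigma_1=1/(1+e^{-6(p-c)})$.

**Proposition 2.** *With the complete record, $\gamma_1=0$ in all four cases below. With the minimal record, the survival probabilities are:*

| | Self-reinforcing | Self-correcting |
|---|---|---|
| Optimal choice ($\gamma_\infty=\gamma_1$) | 1 | 0 |
| Logit choice ($\gamma_1$) | 0 | 1 |

In Ba's effort application, overconfidence is self-reinforcing and underconfidence is self-correcting. The first row reproduces the direction of her asymmetry without exact fit. The second shows that this direction depends on how actions are chosen.

# 7 Concluding Remarks

Berk-Nash equilibria with imperfect fit can withstand competing models when those models are judged on the evidence that the incumbent model preserves. Survival then depends on whether the model can fit what it asks the agent to record, and on how her behavior feeds back into that record.

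Two questions remain. Theorem 3(1) does not determine $\gamma_\infty$ under random choice. And I have not modeled a sequence of paradigms, each inheriting records designed by its predecessor.

# A Auxiliary Lemmas

Constants $C,c>0$ may change from line to line. Given $Q$, I generate outcomes from one i.i.d. sequence per action, the $n$th play of $a$ revealing the $n$th term of its sequence. When $k_a=0$, Lebesgue measure on $M_a$ means unit mass.

**Lemma 1.** *The value of playing $a$ and continuing optimally is jointly continuous in $v$ and the belief $\nu$ (weak topology). Suppose $a$ is optimal at $\nu$ and all parameters in its support agree about $a$. Then playing $a$ forever is optimal, and any increase in $v(a)$ makes $a$ uniquely optimal.*

*Proof.* The values of all plans, as functions of $\omega$, are uniformly bounded and equicontinuous. They are also uniformly Lipschitz in $v$. Integrating and taking suprema gives continuity. In the second claim, $a$ leaves the belief unchanged and so remains optimal. Raising $v(a)$ by $\epsilon$ adds $\epsilon/(1-\delta)$ to the value of playing $a$ forever. It adds at most $\delta\epsilon/(1-\delta)$ to any plan that starts otherwise. $\square$

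Call $m\in M_a$ *regular* if it is a regular value of $m_a$ on the relative interior of every face of $\Omega$, including $\Omega$ itself. By Sard's theorem, almost every $m$ is regular.

**Lemma 2.** *Let $m\in m_a(\Omega)$ be regular and let $\pi$ have a continuous positive density on $\Omega$.*

1. *The point $m$ is interior to $m_a(\Omega)$. Near $m$, the law of $m_a(\omega)$ has a density that is continuous and positive at $m$. The conditional laws $\pi(\cdot|m')$ are weakly continuous at $m$, and $\pi(\cdot|m)$ has support $\Omega_a(m)$.*
2. *For each neighborhood $\mathcal N$ of $\pi(\cdot|m)$ there are $\epsilon>0$ and $n_0$ with the following property. After any $n\ge n_0$ observations from $a$ whose average $T$ is within $\epsilon$ of $m$, the posterior of $\pi$ lies in $\mathcal N$.*

*Proof.* (1) The derivative of $m_a$ has rank $k_a$ near the compact set $\Omega_a(m)$. The level set meets each proper face in a manifold of dimension below $d-k_a$, or not at all. Every point of $\Omega_a(m)$ is a limit of points of $\Omega_a(m)\cap\operatorname{int}\Omega$: move inward, and restore the value $m$ by moving parallel to the face, using the implicit function theorem. In particular, $m$ is interior to the image.

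For continuous $g$, the coarea formula gives the image of $g\pi$ the density
$$\int_{\Omega_a(m')}\frac{g\,\pi}{\operatorname{Jac}m_a}\,d\mathcal H^{d-k_a}.$$
Use local coordinates in which $m_a$ is a projection. The boundary of $\Omega$ is null in the level set at $m$, so dominated convergence makes this expression continuous at $m$. All remaining claims follow.

(2) If the average is $x$, the log-likelihood is $n\,\ell(x,m_a(\omega))$ plus a term free of $\omega$. Here $\ell$ is continuous and $\ell(m,\cdot)$ is uniquely maximized at $m$. Given a ball $B$ around $m$, compactness yields $\epsilon,c>0$ and a smaller ball $B'$ such that
$$\ell(x,m')\le\ell(x,m'')-c\quad\text{for }|x-m|\le\epsilon,\ m'\in m_a(\Omega)\setminus B,\ m''\in B'.$$
The posterior probability that $m_a(\omega)\notin B$ is thus at most $Ce^{-cn}$. The posterior is a mixture of the laws $\pi(\cdot|m')$, so (1) completes the proof. $\square$

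**Lemma 3.** *Let $\tau$ be an integer vector function on a finite set $\mathcal Z$, whose values have affine hull $M$ of dimension $k$. Let $S_n$ be a sum of $n$ independent copies of $\tau$ under $p\in\Delta\mathcal Z$, each with mean $m(p)$.*

1. *Let $K\subset M$ be compact and disjoint from every affine hull of values of $\tau$ of dimension below $k$. Uniformly over all $p$, $n\ge1$ and $s/n\in K$,*
$$P_p(S_n=s)\le Cn^{-k/2}e^{-cn|s/n-m(p)|^2}.$$
2. *Uniformly over a compact set of full-support $p$, $\max_sP_p(S_n=s)\le Cn^{-k/2}$. For each $b$ and all large $n$, also $P_p(S_n=s)\ge c_bn^{-k/2}$ whenever $|s-nm(p)|\le b\sqrt n$ and $s$ is an integer combination of values of $\tau$ with coefficients summing to $n$.*

*Proof.* Suppose $k+1$ affinely independent values each have probability at least $c$. Each draw can be represented as uniform on these values with probability $(k+1)c$. Condition on the set of such draws, of size $j$, and on all other draws. The event $S_n=s$ then prescribes at most one multinomial count vector, which has probability at most $C(1+j)^{-k/2}$. Averaging over the binomial variable $j$ gives $\max_sP_p(S_n=s)\le Cn^{-k/2}$.

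For (1), this bound applies uniformly when $m(p)$ is within a small fixed distance of $K$. Otherwise $m(p)$ could be arbitrarily close to a hull of lower dimension. If $S_n=s$, one half of the sample deviates from its mean by at least $|s-nm(p)|/2$, and the other half takes a prescribed value. Hoeffding's inequality and the preceding bound give (1). If $m(p)$ is farther from $K$, Hoeffding's inequality suffices, with half of its exponent supplying the factor $n^{-k/2}$.

For the lower bound in (2), the integer vectors with total $n$ and $\tau$-sum $s$ form a coset of a fixed lattice of rank $|\mathcal Z|-1-k$. Its affine span passes within $O(\sqrt n)$ of $np$. So at least $cn^{(|\mathcal Z|-1-k)/2}$ of them lie within $O(\sqrt n)$ of $np$. By Stirling's formula, each has probability at least $cn^{-(|\mathcal Z|-1)/2}$. $\square$

The next lemma replaces Ville's inequality. Fix $a$ and put $k=k_a$. Let $S_n$ be the sum of $T(a,\cdot)$ over the first $n$ outcomes of $a$, and let $p_n^\mu(s)$ be the probability that $\mu$ assigns to $S_n=s$.

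**Lemma 4.** *For every $j$,*
$$\lim_{\Lambda\to\infty}\sup_\mu\mathbb P\Big(\sup_{n\ge1}\max_{|z|\le j}n^kp_n^\mu(S_n+z)>\Lambda\Big)=0.$$

*Proof.* Assume $k\ge1$, as otherwise the claim is trivial. The variable $m=m_a(Q)$ has a density, and the lower-dimensional hulls form a closed null set. Given $\epsilon>0$, we can therefore choose $K$ as in Lemma 3(1), $n_0$ and $C_0$ so that two properties hold outside an event of probability $\epsilon$. The density of $m$ at its realized value is at most $C_0$. And for $n\ge n_0$ and $|z|\le j$, the point $(S_n+z)/n$ lies in $K$ whenever it lies in $M_a$. This event does not depend on $\mu$, and I discard it. Take $\Lambda>n_0^k$, so that only $n\ge n_0$ matters.

Let $\bar\mu$ be the image of $\mu$ under $m_a$. Call a closed ball of radius $r$ *heavy* if its $\bar\mu$-mass exceeds $Hr^k$. Suppose no ball centered at $S_n/n$ with radius at least $n^{-1/2}$ is heavy. Applying Lemma 3(1) and summing over annuli gives
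$$n^kp_n^\mu(S_n+z)\le Cn^{k/2}\int e^{-cn|S_n/n-m'|^2}\bar\mu(dm')\le CH\sum_{i\ge1}i^ke^{-c(i-1)^2}=:C_1H.$$
Set $H=\Lambda/C_1$.

Heavy balls have bounded radii. By the Vitali covering lemma, there are countably many disjoint heavy balls $B(x_i,r_i)$ such that every heavy ball, of radius $r$ say, meets one with $r\le2r_i$. Disjointness gives $\sum_ir_i^k\le1/H$. On the event in the lemma, there are thus $i$ and $n\ge(2r_i)^{-2}$ with $|S_n/n-x_i|\le3r_i$.

Given $Q$, sample means form a reverse martingale, so Hoeffding's bound has the maximal form $P(\sup_{n\ge N}|S_n/n-m|\ge x)\le Ce^{-cNx^2}$. The probability in the lemma is therefore at most
$$\epsilon+C_0\sum_i\int_{M_a}Ce^{-c(|m-x_i|-3r_i)_+^2/r_i^2}\,dm\le\epsilon+C\sum_ir_i^k\le\epsilon+C/\Lambda.$$
No constant depends on $\mu$. $\square$

For random choice, define
$$x_t=R_t/t,\qquad x^Q(\omega)=\sum_a\sigma_a(\omega)m_a(Q),\qquad x^\theta(\omega)=\sum_a\sigma_a(\omega)m_a(\omega),\qquad\mathcal M=x^\theta(\Omega).$$
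In the setting of Theorem 3(1), fix a full-support $Q$ and an interior equilibrium $\omega^*$. Put $x^*=x^Q(\omega^*)=x^\theta(\omega^*)$ and $\mathcal C=\{x_t\to x^*\}$. The values of $T$ span an affine space of dimension $D=|\mathcal A|-1+d$, and derivatives in $x$ are taken within it. Along any sequence of dates tending to infinity, call sets $B_t$ of possible records *thin at $x^*$* if, for every $b$,
$$\#\{r\in B_t:|r-tx^*|\le b\sqrt t\}=o(t^{D/2}).$$

**Lemma 5.** *Let $r_t\to0$ be deterministic.*

1. *If $\kappa<1/2$, then $\sqrt t(x_t-x^*)$ is tight on $\mathcal C$, and $\mathbb P_Q(\{|x_t-x^*|\le r_t\}\setminus\mathcal C)\to0$.*
2. *Suppose $\kappa<1/2$. If $B_t$ is thin, then $\mathbb P_Q(\{R_t\in B_t\}\cap\mathcal C)\to0$. If $\mathbb P_Q(\mathcal C)=1$ and $\mathbb P_Q(R_t\in B_t)\to0$, then $B_t$ is thin.*
3. *If $\kappa\ge1/2$ and $1$ is not an eigenvalue of $\Phi$, then for every $b$,*
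$$\mathbb P_Q\big(|x_t-x^*|\le r_t,\ \operatorname{dist}(x_t,\mathcal M)\le b/\sqrt t\big)\to0.$$

*Proof.* Write $x=(x^{\mathcal A},x^f)$. On a small closed ball $O$ around $x^*$, the equation $\sum_ax^{\mathcal A}_a\nabla\psi_a(\omega)=x^f$ has a unique solution $\hat\omega(x)$, which is smooth and interior. The log-likelihood per observation is uniformly strongly concave there, and the prior is continuous. By Laplace's method, the posterior law of $\sqrt t(\omega-\hat\omega(x_t))$ has mean $o(1)$ and bounded second moment, uniformly for $x_t\in O$. The choice probabilities are thus $\sigma_t=\sigma(\hat\omega(x_t))+o(t^{-1/2})$. With $h=x^Q\circ\hat\omega$, we obtain, for $x_t\in O$,
$$x_{t+1}=x_t+\frac{h(x_t)-x_t+o(t^{-1/2})+\xi_{t+1}}{t+1}. \tag{5}$$
Here $\xi_{t+1}$ is $T(a_t,y_t)$ minus its conditional mean. As $t\to\infty$ and $x_t\to x^*$, its conditional covariance tends to a positive definite $\Gamma$. The matrices $J:=Dh(x^*)=Dx^Q\,D\hat\omega$ and $\Phi=D\hat\omega\,Dx^Q$ have the same nonzero eigenvalues.

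(1) There is a positive definite quadratic form $V$ with $\nabla V(z)\cdot(J-I)z\le-(1+3c)V(z)$. Put $V_t=V(x_t-x^*)$ and shrink $O$. For $x_t\in O$ and large $t$, (5) gives
$$E[V_{t+1}\mid\text{past}]\le\Big(1-\frac{1+c}{t+1}\Big)V_t+\frac C{t^2}.$$
Hence $E[V_t;\ x_{t_0},\dots,x_t\in O]=O(1/t)$ for each large $t_0$, which gives tightness on $\mathcal C$. Also, $V_t+\sum_{s\ge t}C/s^2$, stopped on leaving $O$, is a nonnegative supermartingale. Starting within $r_t$ of $x^*$ at date $t$, the probability of ever leaving is thus $O(r_t^2+1/t)$. On paths that never leave, $V_t$ converges, and the preceding bound forces its limit to be zero.

(2) Put $t_0=\lfloor t/2\rfloor$ and condition on a history with $|x_{t_0}-x^*|\le b/\sqrt t$. Let $P$ be the law of the continuation to date $t$. Let $\tilde P$ be the law when actions are instead drawn independently from $\sigma(\omega^*)$.

We have $|\sigma_s-\sigma(\omega^*)|\le C(|x_s-x^*|+s^{-1/2})$, trivially so outside $O$. Gronwall's inequality in $L^2$ gives $E|x_s-x^*|^2\le C_b/t$ for $t_0\le s\le t$, under either law. Choice probabilities are bounded away from zero. So both Kullback-Leibler divergences between $P$ and $\tilde P$ are at most
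$$C\sum_{s=t_0}^{t}E|\sigma_s-\sigma(\omega^*)|^2\le C_b.$$
The inequality $P(B)\le(D_{KL}(P\|\tilde P)+\ln2)/\ln(1/\tilde P(B))$ and its mirror image show that the same sequences of events have vanishing probability under both laws.

Under $\tilde P$, the increment $R_t-R_{t_0}$ is an i.i.d. sum with mean $(t-t_0)x^*$. By Lemma 3(2) and Chebyshev's inequality, $\tilde P(R_t\in B_t)\to0$ if and only if $B_t$ is thin. These estimates are uniform over the conditioning histories. Tightness from (1) gives both claims.

(3) Let $g(x)=x^{\mathcal A}-\sigma(\hat\omega(x))$. It vanishes on $\mathcal M\cap O$, so the event in question implies $|g(x_t)|\le Cb/\sqrt t$.

Take a complex eigenvector $w$ of $\Phi$ with eigenvalue $\zeta$ and $\operatorname{Re}\zeta\ge1/2$. By (4), $D\sigma\,w\ne0$. The vector $z=Dx^Q\,w$ satisfies
$$Jz=\zeta z,\qquad Dg(x^*)z=(1-\zeta)\,D\sigma\,w\ne0.$$
Choose a coordinate $g_a$ whose gradient $\ell$ at $x^*$ has $\ell^\top z\ne0$.

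Fix $L>0$ and put $t_0=\lfloor e^{-L}t\rfloor$. By Doob's inequality, the partial sums of $\xi_{s+1}/(s+1)$ over $[t_0,t]$ are uniformly $O_P(t^{-1/2})$. Each step of $x_s$ has size $O(1/t)$. Applying Gronwall's inequality to (5) backward from $t$ shows that, on $\{|x_t-x^*|\le r_t\}$ and outside an event of vanishing probability, the path stays in $O$ and $|x_{t_0}-x^*|\le r'_t$. Here $r'_t\to0$ is deterministic.

Condition on any history at $t_0$ with $|x_{t_0}-x^*|\le r'_t$. Let $\bar x_s$ solve (5) from $x_{t_0}$ without the last two terms in the numerator. Gronwall's inequality gives $\max_s|\bar x_s-x^*|=O(r'_t)$ and $\max_s|x_s-\bar x_s|=O_P(t^{-1/2})$. Thus, uniformly in $s$,
$$h(x_s)-h(\bar x_s)=J(x_s-\bar x_s)+o_P(t^{-1/2}).$$
Solving the linear recursion,
$$\sqrt t(x_t-\bar x_t)=\sqrt t\sum_{s=t_0+1}^{t}(t/s)^{J-I}\frac{\xi_s}{s}+o_P(1).$$
The summands are uniformly small. By the martingale central limit theorem, along any sequence of conditioning histories the left side converges to a centered normal law with covariance
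$$\Sigma_L=\int_0^Le^{\tau(J-I/2)}\,\Gamma\,e^{\tau(J-I/2)^\top}d\tau.$$
Now $g_a(x_t)=g_a(\bar x_t)+\ell^\top(x_t-\bar x_t)+o_P(t^{-1/2})$, and $\bar x_t$ is fixed by the conditioning. The limit superior of the probability in (3) is therefore at most $Cb(\ell^\top\Sigma_L\ell)^{-1/2}$, with $C$ independent of $L$. Finally, the Cauchy-Schwarz inequality gives
$$\ell^\top\Sigma_L\ell\ge c\,\frac{|\ell^\top z|^2}{|z|^2}\int_0^Le^{(2\operatorname{Re}\zeta-1)\tau}d\tau,$$
which tends to infinity with $L$. $\square$

# B Proofs of Results

Both upper bounds on survival use the following consequence of (1). For any set $B$ of records,
$$\mathbb P(\lambda_t^\rho\le\alpha)\le\mathbb P(R_t\in B)+\alpha\,\mathbb P_\theta(R_t\notin B). \tag{6}$$

## B.1 Proof of Theorem 1

I impose two conditions on $v$.

- **(G1)** For $a\ne b$, the set $\{\omega:U(a,\omega)=U(b,\omega)\}$ is null.
- **(G2)** For each $a$, each posterior $\pi$ of $\pi_0$ after finitely many observations, and almost every regular $m\in m_a(\Omega)$, action $a$ is uniquely optimal at $\pi(\cdot|m)$ if it is optimal there.

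Condition (G1) excludes countably many values of each $v(a)-v(b)$. For fixed $\pi$, $m$ and other coordinates of $v$, Lemma 1 shows that (G2) fails for at most one $v(a)$. There are countably many $\pi$. By Fubini's theorem, almost every $v$ satisfies both conditions.

*Step 1: under (G1), $\gamma_1\le\mathbb P(\mathcal E)$.* Under $\mathbb P_\theta$, the posterior converges to the conditional law $\pi_\infty$ of $\omega$ given the entire history. If $a$ is played infinitely often, the history reveals $q(\cdot|a,\omega)$. By Lemma 1, $a$ is then optimal at $\pi_\infty$, where the value is $U(a,\omega)/(1-\delta)$. By (G1), almost surely only one action is played infinitely often.

Fix $\epsilon>0$. Let $B_t$ contain the records for which some $a$ was played in all but at most $N$ periods and $\operatorname{dist}(R_t/t,m_a(\Omega))\le t^{-1/3}$. For large $N$, $\limsup_t\mathbb P_\theta(R_t\notin B_t)\le\epsilon$. Under $\mathbb P$, if $R_t\in B_t$ infinitely often, play settles on some $a$, and the strong law gives $m_a(Q)\in m_a(\Omega)$. By (6),
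$$\limsup_t\mathbb P(\lambda_t^\rho\le\alpha)\le\mathbb P(\mathcal E)+\alpha\epsilon.$$
Let $\epsilon\to0$.

*Step 2: the model's probability of the record.* On $\mathcal E$, let $a$ be played from date $t_0$ onward. Almost surely $m=m_a(Q)$ is regular and the average of $T$ converges to $m$. By Lemma 2, the posterior converges to $\pi_{t_0}(\cdot|m)$, and $a$ is optimal there by Lemma 1. Let $\mathcal E^*$ be the part of this event on which $a$ is uniquely optimal there. Under (G2), $\mathbb P(\mathcal E^*)=\mathbb P(\mathcal E)$.

Fix a path in $\mathcal E^*$, with records $r_t$, and put $k=k_a$. I claim that
$$\inf_{t\ge1}t^k\,\mathbb P_\theta(R_t=r_t)>0. \tag{7}$$
Apply Lemma 2(2) to $\pi_{t_0}$ and a neighborhood on which $a$ is uniquely optimal, obtaining $\epsilon$ and $n_0$. Choose $n_1\ge n_0$ large enough that the realized average over the $n_1$ periods starting at $t_0$ is within $\epsilon/4$ of $m$. Put $t_1=t_0+n_1$, $t=t_1+n$ and $s=r_t-r_{t_1}$.

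Consider parameters with $|m_a(\omega)-s/n|\le n^{-1/2}$. Since $s/n\to m$, for large $n$ they satisfy $|m_a(\omega)-m|\le\epsilon/4$. By Lemma 2(1), their $\pi_{t_1}$-mass is at least $cn^{-k/2}$. Under such an $\omega$, let $S_i$ be the sum of $T$ over $i$ further draws from $a$. If
$$|S_i-i\,m_a(\omega)|\le\tfrac\epsilon2(n_1+i)\quad\text{for all }i\le n, \tag{8}$$
then the average since $t_0$ stays within $\epsilon$ of $m$, so the agent does play $a$ throughout.

By Lemma 3(2), $P_\omega(S_n=s)\ge c_0n^{-k/2}$. By Hoeffding's inequality and the upper bound in that lemma, the probability that $S_n=s$ and (8) fails is at most
$$Cn^{-k/2}\sum_{i\le n/2}e^{-c(n_1+i)}+C\sum_{i>n/2}e^{-c(n_1+i)}.$$
The constants in these two bounds do not depend on $n_1$. Taking $n_1$ large makes the last expression less than $c_0n^{-k/2}/2$ for large $n$. Integrate over $\omega$ and multiply by the positive $\mathbb P_\theta$-probability of the history up to $t_1$. This proves (7), since each of the finitely many remaining terms is positive.

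*Step 3: a competitor's probability of the record.* Restrict to paths in $\mathcal E^*$ with limit action $a$ and at most $N$ plays of other actions. Suppose $a$ has been played $n$ times by date $t$, with sum $S_n$. Every history with the same record has the same action counts. Its sum over plays of $a$ therefore differs from $S_n$ by at most $j=2N\max|T|$. Hence
$$\mathbb P_\mu(R_t=r_t)\le\sum_{|z|\le j}p_n^\mu(S_n+z),$$
where $z$ ranges over integer vectors. Since $n\ge t-N$, Lemma 4 and (7) show that $\sup_t\lambda_t^\mu$ is tight on these paths, uniformly in $\mu$. Sum over $a$ and let $N\to\infty$. This gives $\gamma_\infty\ge\mathbb P(\mathcal E^*)$ for every $v$. Combining the steps proves the theorem. $\square$

## B.2 Proof of Theorem 2

(1) Let $\mathcal R_a$ be the set of $(Q,v)$ at which $a$ is an RCE. It is closed, by compactness and Lemma 1. Increasing $v(a)$ from any point of $\mathcal R_a$ gives a strict RCE. By Fubini's theorem, at almost every $(Q,v)$ all RCEs are strict, all $m_a(Q)$ are regular, and (G1) holds. Fix such a pair. Note that (G1) does not depend on the prior.

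Suppose $\theta$ is globally robust, and let $\rho$ be uniform on the $1/j$-neighborhood of $Q$ in $\mathcal Q$. Step 1 above gives $\mathbb P(\mathcal E)>0$ for some prior. The start of Step 2 then gives an RCE at some $(Q_j,v)$ with $Q_j$ in that neighborhood. Closedness gives one at $(Q,v)$.

Conversely, let $a$ be a strict RCE and put $m=m_a(Q)$. The law $\pi_0(\cdot|m)$ has full support in $\Omega_a(m)$. Its reweightings by continuous positive functions are therefore weakly dense among beliefs on that set. Choose a prior $\pi$ for which $a$ is uniquely optimal throughout a closed neighborhood of $\pi(\cdot|m)$. Take $\epsilon'$ and $n_0$ from Lemma 2(2), with the $\epsilon'$-ball around $m$ contained in $m_a(\Omega)$.

Use as the prior the posterior of $\pi$ after $n_1\ge n_0$ fictitious observations from $a$ with average within $\epsilon'/4$ of $m$. Suppose the truth $Q'$ has $|m_a(Q')-m|\le\epsilon'/4$. By the estimate used for (8), the combined average stays within $\epsilon'$ of $m$ forever with probability at least $1-Ce^{-cn_1}$. The agent then always plays $a$, and $\mathcal E^*$ occurs almost surely. Step 3 gives
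$$\gamma_\infty\ge(1-Ce^{-cn_1})\,\rho\{Q':|m_a(Q')-m|\le\epsilon'/4\},$$
which proves both assertions.

(2) and (3). If $m_a(\Omega)$ has empty interior in $M_a$, Lemma 2 shows that it contains no regular point. It is then null, and so is $\mathcal R_a$. If it has nonempty interior, $\mathcal R_a$ has positive measure, because $a$ is dominant for large $v(a)$. This proves (3).

For (2), it remains to show that $m_a(\Omega)$ has interior exactly when $\theta$ is log-linear at $a$. If it has interior, take $f=T(a,\cdot)$. Conversely, suppose $\theta$ is log-linear at $a$ with statistic $f$. An integer vector $z$ supported on $a$ belongs to $\mathcal L$ exactly when it annihilates $1$ and $f$. By construction, it belongs to $\mathcal L$ exactly when it annihilates $T(a,\cdot)$. The coordinates of $(1,f)$ and of $T(a,\cdot)$ thus span the same rational subspace. So the family in Definition 3 is $E_a$, and $m_a(\Omega)$ has interior. $\square$

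## B.3 Proof of Theorem 3

Let $\Sigma_Q$ be the convex hull of the points $m_a(Q)$. By the martingale law of large numbers, $\operatorname{dist}(x_t,\Sigma_Q)\to0$ under $\mathbb P_Q$. Under $\mathbb P_\theta$, every action is played infinitely often, so the agent learns $U(\cdot,\omega)$ and $x_t\to x^\theta(\omega)$.

Put $F(\omega,Q)=x^Q(\omega)-x^\theta(\omega)$. Comparing action coordinates shows that
$$\Sigma_Q\cap\mathcal M=\{x^\theta(\omega):F(\omega,Q)=0\}.$$
The map $F$ takes values in the span of the differences $T(a,y)-T(a,y')$. Its derivative in $Q$ is onto that span, because $\sigma$ is positive. By the parametric transversality theorem, for almost every $Q$, zero is a regular value of $F(\cdot,Q)$ on the relative interior of every face of $\Omega$.

*Part 2.* When the span has dimension greater than $d$, there are no zeros. The compact sets $\Sigma_Q$ and $\mathcal M$ are then disjoint. Choose $\epsilon_t\to0$ so slowly that $\mathbb P_\theta(\operatorname{dist}(x_t,\mathcal M)>\epsilon_t)\to0$. Applying (6) to the records with $\operatorname{dist}(x_t,\mathcal M)\le\epsilon_t$ gives $\gamma_1=0$.

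*Part 1, upper bound.* Here $F=0$ is equation (3), and its derivative in $\omega$ is $[\sum_a\sigma_a\nabla^2\psi_a](\Phi-I)$. For almost every $Q$, the zeros are therefore finite in number and interior, and none has feedback eigenvalue $1$.

Under $\mathbb P_\omega$ with $\omega$ interior, $\omega$ is an equilibrium with $\Phi=0$. By Lemma 5(1), $\sqrt t\operatorname{dist}(x_t,\mathcal M)$ is tight under $\mathbb P_\theta$. Given $\epsilon>0$, choose $b$ so that the set $B_t$ of records with $\operatorname{dist}(x_t,\mathcal M)\le b/\sqrt t$ satisfies $\limsup_t\mathbb P_\theta(R_t\notin B_t)\le\epsilon$.

Under $\mathbb P_Q$, compactness gives $r_t\to0$ such that, outside an event of vanishing probability, $R_t\in B_t$ puts $x_t$ within $r_t$ of a point of $\Sigma_Q\cap\mathcal M$. Points with $\kappa\ge1/2$ contribute vanishing probability by Lemma 5(3). Near the others, Lemma 5(1) gives convergence, which is the event $\mathcal S$. Thus $\limsup_t\mathbb P(R_t\in B_t)\le\mathbb P(\mathcal S)$. By (6), $\gamma_1\le\mathbb P(\mathcal S)$.

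*Part 1, lower bound.* First, if $Z\subset\operatorname{int}\Omega$ is null, almost no $Q$ has an equilibrium in $Z$. Indeed, the interior solutions of $F=0$ form a manifold of dimension $\dim\mathcal Q$. Its projection to $\omega$ is a submersion, so the part above $Z$ is null in the manifold. The smooth projection of that part to $\mathcal Q$ is null as well.

Suppose $\gamma_1<\mathbb P(\mathcal S)$. There are then $\epsilon>0$, competitors $\mu_j$ and dates $t_j$ with
$$\mathbb P(\{\lambda_{t_j}^{\mu_j}>2^j\}\cap\mathcal S)\ge\epsilon. \tag{9}$$
At any fixed date, (1) is bounded over all competitors, so $t_j\to\infty$. Let $B_j$ be the set of records at which $\lambda_{t_j}^{\mu_j}>2^j$. Then $\mathbb P_\theta(R_{t_j}\in B_j)\le2^{-j}$. Summing over $j$ shows that $\mathbb P_\omega(R_{t_j}\in B_j)\to0$ for almost every $\omega$.

By Lemma 5(2), the sets $B_j$ are thin at $x^\theta(\omega)$ for almost every $\omega$. For almost every $Q$, they are therefore thin at every equilibrium. A second application of Lemma 5(2), now under the truth, gives $\mathbb P_Q(\{R_{t_j}\in B_j\}\cap\mathcal S)\to0$. Dominated convergence contradicts (9). $\square$

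## B.4 Proof of Proposition 1

Fix $a$, and call a node together with its parents a *family*. Vary one row of one conditional table. The resulting log-ratios span all functions of that node at the given parent values, because no nontrivial sum $\sum_yc_y\ln p_y$ is constant on an open subset of a simplex. Log-likelihood ratios at $a$ therefore span all sums of functions of families. This is a rational subspace containing the constants, so under the minimal record its dimension is $k_a+1$.

Give a nonempty set $N$ of nodes the weight $\prod_{i\in N}(|\mathcal Y_i|-1)$. Decomposing functions into interaction terms shows that $k_a$ is the total weight of the sets contained in some family.

The predictions at $a$ have dimension $\sum_i(|\mathcal Y_i|-1)\prod_{j\text{ parent of }i}|\mathcal Y_j|$. This is the total weight of the sets consisting of a node and some of its parents. By acyclicity, no such set is counted twice.

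The model is log-linear at $a$ exactly when the two dimensions agree, that is, when the two collections of sets coincide. If $G$ is perfect, every subset of a family is a clique, and its last node in a topological order has all its other members as parents. If two parents of a node are not adjacent, that pair belongs only to the first collection. Theorem 2(2) gives the first claim.

The predictions have dimension $|\mathcal Y|-1$ exactly when the second collection contains every nonempty set. This means that $G$ is complete, and Theorem 2(3) applies. $\square$

## B.5 Proof of Proposition 2

This is model (2) with $\omega=\ln\frac p{1-p}$ and $f$ the number of successes. The worker regards information as independent of her action, so optimal choice is myopic. Ties at a known parameter occur only at $p=c$, so (G1) and (G2) hold.

With the complete record, her predictions form a curve in a three-dimensional simplex. Theorems 1 and 3(2) give $\gamma_1=0$. Now take the minimal record, and let $\hat p_t$ be the empirical success rate. Almost surely $\hat p_t$ eventually stays in $[.2,.8]$, where the mean of her truncated beta posterior is $\hat p_t+O(1/t)$.

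*Optimal choice.* In the self-correcting case, settling on either action would make the other strictly better, so $\mathbb P(\mathcal E)=0$. In the self-reinforcing case, put $X_t=t(\hat p_t-c)$. The posterior mean increases with the number of successes. Hence, for large $t$, she plays $1$ when $X_t>C$ and $0$ when $X_t<-C$. In each region the drift points away from zero. Given a full-support $Q$, from any state there is a probability bounded away from zero of leaving $[-C,C]$ and remaining on that side forever. By Lévy's zero-one law she settles almost surely. Since $p_a\in[.1,.9]$, we have $\mathbb P(\mathcal E)=1$.

*Logit choice.* Equilibria are the fixed points of $b(p)=p_0+(p_1-p_0)\sigma_1(p)$, and $\Phi=b'(p^*)$. Since $|b'|\le.52\times1.5=.78$, there is a unique fixed point. The process $\hat p_t$ is a scalar stochastic approximation with bounded noise and drift $b(\hat p_t)-\hat p_t+o(1)$. The function $b(p)-p$ is strictly decreasing, so $\hat p_t\to p^*$ almost surely.

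In the self-correcting case $\Phi<0$, and Theorem 3 gives $\gamma_1=1$. In the self-reinforcing case, $|b(c)-c|\le.02$ gives $|p^*-c|\le.02/.22<.1$. Then $\sigma_1'(p^*)>1.3$ and $\Phi>.48\times1.3>1/2$, so $\gamma_1=0$. $\square$
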